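# A SHARP LOWER BOUND FOR SELECTING THE BETTER OF TWO NORMAL DESIGNS WITH UNKNOWN VARIANCES, AND WHEN OCBA+ ATTAINS IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu and Zhou introduced the algorithms OCBA+ and OCBAR and showed that their probability of false selection (PFS) decays exponentially in the budget $T$. For two normal designs, we study how far this guarantee can be improved, down to the constant factor. Let $\theta=(\mu_1-\mu_2)^2/(\sigma_1+\sigma_2)^2$, so that an oracle knowing the variances has PFS $\Phi(-\sqrt{\theta T})$. We prove that every algorithm asymptotically loses a factor of at least $(1-\theta/2)^{-1/2}$ against the oracle, and an unbounded factor if $\theta\ge2$. The bound holds on average over any set of instances of positive measure, each paired with a mirror image in which the other design is best. OCBA+ attains this factor exactly when $\theta$ is at most its initial budget fraction $\alpha_0$ and both oracle allocation ratios exceed $\alpha_0/2$. OCBAR loses an exponential factor whenever the variances differ.

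## 1 INTRODUCTION

Fixed budget Ranking and Selection (R&S) asks how to divide $T$ simulation runs among several designs so that the one with the largest mean is most likely to be selected. The Optimal Computing Budget Allocation (OCBA) algorithm of Chen et al. 2000 repeatedly substitutes estimates into a static allocation rule. Static rules are well understood through large deviations (LD) theory (Glynn and Juneja 2004). The effect of the substitution on the probability of false selection (PFS) is harder to assess.

Wu and Zhou 2018a showed, for two designs, that variance estimation makes the PFS sub-exponential when the initial sample size is constant. Their algorithms OCBA+ and OCBAR spend a fraction $\alpha_0$ of the budget on initialization, which restores exponential decay. Their bound, however, uses only the size of the initial sample, so it cannot tell the two algorithms apart. Wu and Zhou 2018b computed exact two-design LD rates for simplified static, randomized static and two-phase algorithms.

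For two normal designs with known variances, Kaufmann et al. 2016 proved that no consistent algorithm improves on the best static LD rate. Adusumilli 2022 proved that the same static allocation is asymptotically minimax for regret. With unknown variances, Kato 2023 matches the static rate in the limit of a vanishing gap. Li and Wan 2026 show that a consistent algorithm converging to the optimal ratios on *every* unknown-variance instance has LD rate zero. None of these results determines the PFS at a fixed gap to within a constant factor. That is the precision we seek, and we obtain the following for two normal designs.

1. We prove a lower bound, with an explicit constant factor, for algorithms with arbitrary sampling and selection rules. It applies to the PFS averaged over mirror pairs of instances (Theorem 1).
2. Provided that initialization does not overshoot the optimal ratios, we find the exact LD rate of OCBA+ and a critical gap below which it attains the lower bound, constant included (Theorem 2). In an explicit range of gaps, one extra run makes OCBA+ eventually better than the oracle (Corollary 3).
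3. We show that OCBAR misses the oracle's LD rate when the variances differ. When they are equal and $\alpha_0\le1/2$, it misses the optimal constant whenever that constant is finite (Theorem 4).

We use several earlier ideas. Our analysis of OCBA+ starts from the independence lemma of Wu and Zhou 2018a. The two-design sampling rule itself goes back to Robbins et al. 1967. The mirror pairs are those underlying the known-variance bounds cited above. The lower bound is in the spirit of the superefficiency and convolution theorems of Le Cam 1953 and Hájek 1970, and of second-order bounds in sequential estimation (Woodroofe 1985). To our knowledge, the convolution inequality in Lemma 3, which brings such reasoning to exponentially small error probabilities, is new.

## 2 PROBLEM SETUP

Let $X_{ir}$ be the $r$th output of design $i$. Write $\bar X_{i,n}$ and $S_{i,n}^2$ for the sample mean and unbiased sample variance of its first $n$ outputs.

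**Assumption 1**

1. There are two designs, and $\delta:=|\mu_1-\mu_2|>0$.
2. The $X_{ir}\sim\mathscr N(\mu_i,\sigma_i^2)$ are independent, with $\sigma_i>0$.

For each $T$, an *algorithm* makes exactly $T$ runs and then selects a design. Each decision may be any measurable function of $T$, the outputs seen so far and an independent random seed. We write $N_i$ for the number of runs given to design $i$. All limits are taken as $T\to\infty$ with the instance fixed. Define
$$p:=\frac{\sigma_1}{\sigma_1+\sigma_2},\qquad q:=1-p,\qquad \theta:=\frac{\delta^2}{(\sigma_1+\sigma_2)^2},\qquad g(x):=\frac{(x-p)^2}{xq^2+(1-x)p^2}.$$
A direct computation gives
$$\frac{\delta^2}{\sigma_1^2/x+\sigma_2^2/(1-x)}=\theta\,(1-g(x)),\qquad 0<x<1. \tag{1}$$
The denominator on the left is convex with its minimum at $p$, so $g$ decreases on $(0,p]$ and increases on $[p,1)$. The best static ratios are therefore $(p,q)$. Ignoring rounding, an oracle using them has PFS
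$$\mathrm{PFS}^*(T):=\Phi(-\sqrt{\theta T}),$$
where $\Phi$ is the standard normal distribution function. Its LD rate, $-\lim T^{-1}\log \mathrm{PFS}^*(T)$, is $\theta/2$.

As Wu and Zhou 2018a point out, an LD rate does not detect even polynomial factors. We therefore study the ratio $\mathrm{PFS}(T)/\mathrm{PFS}^*(T)$ and compare it with
$$\kappa(\theta):=\begin{cases}(1-\theta/2)^{-1/2},&\theta<2,\\ \infty,&\theta\ge2.\end{cases}$$

## 3 THE ALGORITHMS FOR TWO DESIGNS

### 3.1 OCBA+ Algorithm

With two designs, the estimated OCBA ratios are proportional to the current sample standard deviations $S_1,S_2$, and OCBA+ takes the following form.

> **Algorithm 1** OCBA+ (Wu and Zhou 2018a)
>
> **Input:** $T$, and $a_1,a_2>0$ with $a_1+a_2<1$.
>
> **Initialization:** Give design $i$ its first $n_i=\lfloor a_iT\rfloor$ runs.
>
> **While** $N_1+N_2<T$: run the design with the smaller $N_i/S_i$ once, and update.
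>
> **Output:** the design with the larger sample mean.

The original algorithm uses $a_1=a_2=\alpha_0/2$ with $\alpha_0\in(0,1)$, which we call the *standard initialization*. We stop at exactly $T$ runs because a single run matters at our level of precision.

### 3.2 OCBAR Algorithm

OCBAR uses the standard initialization and the same output rule. It assigns each later run at random, choosing design 1 with probability $S_1/(S_1+S_2)$.

Neither algorithm consults the sample means while sampling. This has the following consequence, which is essentially Corollary 2 of Wu and Zhou 2018a.

**Lemma 1** Under Assumption 1, OCBA+ and OCBAR satisfy
$$\mathrm{PFS}(T)=\mathbb E\,\Phi\Big(-\sqrt{\theta T\,(1-g(N_1/T))}\Big). \tag{2}$$

*Proof.* The event $\{N_1=n\}$ is determined by the seed, $(S_{1,k})_{k\le n}$ and $(S_{2,k})_{k\le T-n}$. For a normal sample, $\bar X_n$ is independent of $(S_2,\dots,S_n)$ (Wu and Zhou 2018a, Lemma 1). Conditioning on $\{N_1=n\}$ thus leaves the law of $(\bar X_{1,n},\bar X_{2,T-n})$ unchanged. Now apply (1). □

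For both algorithms, $N_1/T$ stays in a compact subinterval of $(0,1)$. Since $\Phi(-z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ as $z\to\infty$, it follows that
$$\frac{\mathrm{PFS}(T)}{\mathrm{PFS}^*(T)}=(1+o(1))\;\mathbb E\left[\frac{\exp\{\theta T g(N_1/T)/2\}}{\sqrt{1-g(N_1/T)}}\right]. \tag{3}$$

## 4 CONVERGENCE ANALYSIS

We first prove the lower bound and then compare OCBA+ and OCBAR with it. Throughout, $C$ denotes a finite constant that does not depend on $T$ and may change from line to line.

### 4.1 A Lower Bound for All Algorithms

No useful bound can hold at every single instance. An algorithm that always selects design 1 is never wrong when design 1 is best, and a static rule matches the oracle if it happens to guess $p$. We exclude these effects by averaging.

Fix $\delta>0$ and $\sigma>0$, and let $\theta=\delta^2/\sigma^2$. For $(m,p)\in\mathbb R\times(0,1)$, define the *mirror pair* of instances $P^+_{m,p}$ and $P^-_{m,p}$ by
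$$\sigma_1=p\sigma,\qquad\sigma_2=q\sigma,\qquad \mu_1=m\pm p\delta,\qquad\mu_2=m\mp q\delta .$$
Every instance with gap $\delta$ and $\sigma_1+\sigma_2=\sigma$ occurs exactly once in this family. Put
$$\rho_T(m,p):=\frac{\mathrm{PFS}(T,P^+_{m,p})+\mathrm{PFS}(T,P^-_{m,p})}{2\,\mathrm{PFS}^*(T)}.$$

**Theorem 1** Let Assumption 1 hold and consider any algorithm, even one that knows $\delta$ and $\sigma$. For every Borel set $U\subset\mathbb R\times(0,1)$ of Lebesgue measure $0<|U|<\infty$,
$$\liminf_{T\to\infty}\frac1{|U|}\int_U\rho_T(m,p)\,dm\,dp\ \ge\ \kappa(\theta). \tag{4}$$
Consequently, $\limsup_T\rho_T(m,p)\ge\kappa(\theta)$ for almost every $(m,p)$.

In particular, once $\delta\ge\sqrt2(\sigma_1+\sigma_2)$, no algorithm stays within a constant factor of the oracle on a set of mirror pairs of positive measure.

Lemma 1 is unavailable here, because the algorithm may use the sample means in any way. We begin instead with a change of measure. Rescale so that $\sigma=1$, and write $s=\sqrt\theta=\delta$, $p_1=p$ and $p_2=q$. Let $\mathbb P_{m,p}$ be the law under which design $i$ has outputs $\mathscr N(m,p_i^2)$. Define
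$$M_i(m):=\sum_{r\le N_i}(X_{ir}-m),\qquad Q_i(m):=\sum_{r\le N_i}(X_{ir}-m)^2,\qquad Y(m,p):=\frac{M_1(m)}p-\frac{M_2(m)}q .$$
Under $\mathbb P_{m,p}$, each run adds to $Y=Y(m,p)$ a term that is standard normal given the past. Hence, for every algorithm,
$$Y\sim\mathscr N(0,T)\quad\text{under }\mathbb P_{m,p}. \tag{5}$$

The likelihood ratio of $P^\pm_{m,p}$ to $\mathbb P_{m,p}$ is $\exp(\pm sY-\theta T/2)$. Let $D=1$ if design 1 is selected and $D=-1$ otherwise. Using $\Phi(-z)\le e^{-z^2/2}/(z\sqrt{2\pi})$, we get
$$\rho_T(m,p)=\frac{e^{-\theta T/2}\,\mathbb E_{m,p}\,e^{-sDY}}{2\Phi(-s\sqrt T)}\ \ge\ \frac s2\sqrt{2\pi T}\;\mathbb E_{m,p}\,e^{-sDY}. \tag{6}$$

The ideal choice $D=\operatorname{sign}Y$ would give $\rho_T=1$, but $Y$ depends on the unknown $(m,p)$. We will show that, whatever the allocation, the uncertainty about $Y$ includes an independent copy of
$$Z:=\xi\eta/\sqrt2,$$
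where $\xi,\eta$ are independent standard normal variables. The variable $Z$ is symmetric, and conditioning on $\eta$ gives
$$\mathbb E\,e^{sZ}=\kappa(\theta),\qquad \mathbb E\,e^{\mathrm itZ}=(1+t^2/2)^{-1/2}. \tag{7}$$

**Lemma 2** For all real $b_1,b_2$, the variable $(\xi+b_1)(\eta+b_2)/\sqrt2$ has the law of $Z+Z'$ for some $Z'$ independent of $Z$.

*Proof.* Let $\zeta_\pm=(\xi\pm\eta)/\sqrt2$ and $b_\pm=(b_1\pm b_2)/\sqrt2$. The $\zeta_\pm$ are independent standard normals, and
$$(\xi+b_1)(\eta+b_2)=\tfrac12\big[(\zeta_++b_+)^2-(\zeta_-+b_-)^2\big].$$
A noncentral chi-square variable $(\zeta+b)^2$ has the law of $\zeta^2$ plus an independent $\chi^2(2J)$ variable, where $J$ is Poisson with mean $b^2/2$. Apply this to both squares, and note that $\frac12(\zeta_+^2-\zeta_-^2)=\xi\eta$. □

The next lemma is the main step. Recall that a Schwartz function is a smooth function which, together with all its derivatives, decays faster than every power.

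**Lemma 3** Let $F$ be a real Schwartz function with $\mathbb EF(y+Z)\ge0$ for all $y\in\mathbb R$. For every algorithm and every Borel set $U\subset\mathbb R\times(0,1)$ of finite measure,
$$\liminf_{T\to\infty}\ \sqrt T\int_U\mathbb E_{m,p}F(DY)\,dm\,dp\ \ge0 .$$

*Proof.* Let $G(y)=1/(1+y^2)$. Then $|F|\le CG$, and $|F(y+e)-F(y)|\le C|e|G(y)$ for $|e|\le1$. By (5),
$$\mathbb E_{m,p}G(Y)\le C/\sqrt T\quad\text{for all }(m,p). \tag{8}$$
Thus $\sqrt T\,\mathbb E_{m,p}F(DY)$ is uniformly bounded. Since $U$ can be approximated in measure by finite unions of non-overlapping compact rectangles, it suffices to treat one compact rectangle $B\subset\mathbb R\times(0,1)$. All constants below depend only on $B$ and $F$.

Let the history $\omega$ consist of the seed and the $T$ outputs in the order observed. Let $\nu$ be the product of the law of the seed and Lebesgue measure on $\mathbb R^T$. Under $\mathbb P_{m,p}$, the history has $\nu$-density
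$$L(m,p)=(2\pi)^{-T/2}\,p^{-N_1}q^{-N_2}\exp\Big\{-\frac{Q_1(m)}{2p^2}-\frac{Q_2(m)}{2q^2}\Big\}.$$
Note that $N_1$, $N_2$ and $D$ are functions of $\omega$ alone.

*Step 1: localization.* Put $\lambda=\log T$. Call $(m,p)$ *compatible* with $\omega$ if
$$|M_i(m)|\le\lambda\sqrt T\quad\text{and}\quad|Q_i(m)-N_ip_i^2|\le\lambda\sqrt T,\qquad i=1,2 .$$
Apply normal and chi-square tail bounds to the first $n$ outputs of each design, and take a union bound over $n\le T$. This shows that under $\mathbb P_{m,p}$ the point $(m,p)$ is compatible except with probability $CTe^{-\lambda^2/C}=o(1/T)$.

Any two compatible points $(m,p),(m',p')\in B$ are within distance $C\lambda/\sqrt T$. To see this, choose $i$ with $N_i\ge T/2$. Then
$$N_i|m-m'|=|M_i(m)-M_i(m')|\le2\lambda\sqrt T.$$
Moreover, $Q_i(m')-Q_i(m)=(m-m')(M_i(m)+M_i(m'))=O(\lambda^2)$, so $N_i|p_i^2-p_i'^2|=O(\lambda\sqrt T)$.

Let $B'$ consist of the points of $B$ at distance at least $T^{-1/4}$ from its boundary. Let $\Omega_T$ be the set of histories having a compatible point in $B'$. For $\omega\in\Omega_T$, let $(\tilde m,\tilde p)$ be the lexicographically smallest such point. Let $B_\omega$ be the square centered there with half-side $\lambda^2/\sqrt T$.

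For large $T$, the square $B_\omega$ lies in $B$ and contains every compatible point of $B'$. Also, by (8), the strip $B\setminus B'$ contributes $O(T^{-3/4})$ to the integral of $\mathbb E_{m,p}|F(DY)|$. Fubini's theorem therefore gives
$$\int_B\mathbb E_{m,p}F(DY)\,dm\,dp=\int_{\Omega_T}\int_{B_\omega}F(DY)\,L\;dm\,dp\;d\nu+o(T^{-1/2}). \tag{9}$$

*Step 2: expansion for a fixed history.* Fix $\omega\in\Omega_T$ and put
$$H:=N_1/\tilde p^2+N_2/(1-\tilde p)^2\in[T,CT].$$
The first derivatives of $\log L$ and $Y$ are
$$\partial_m\log L=\frac{M_1}{p^2}+\frac{M_2}{q^2},\qquad \partial_p\log L=\frac{Q_1-N_1p^2}{p^3}-\frac{Q_2-N_2q^2}{q^3},$$
$$\partial_mY=-\frac{N_1}p+\frac{N_2}q,\qquad \partial_pY=-\frac{M_1}{p^2}-\frac{M_2}{q^2}.$$
In particular, $\nabla\log L(\tilde m,\tilde p)=O(\lambda\sqrt T)$. Throughout $B_\omega$, both $M_i$ and $Q_i-N_ip_i^2$ are $O(\lambda^2\sqrt T)$. Differentiating again, we find that on $B_\omega$
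$$\nabla^2\log L=-H\begin{pmatrix}1&0\\0&2\end{pmatrix}+O(\lambda^2\sqrt T),\qquad \nabla^2Y=H\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\lambda^2\sqrt T). \tag{10}$$

Set $\varepsilon_T=\lambda^6/\sqrt T$. By Taylor's theorem, uniformly on $B_\omega$ and in $\omega$,
$$L=(1+O(\varepsilon_T))\,A\,\varphi,\qquad Y=\tilde Y+O(\varepsilon_T). \tag{11}$$
The terms in (11) are as follows.

- $A>0$ does not depend on $(m,p)$.
- $\varphi$ is the density of $\big(m^*+\xi/\sqrt H,\ p^*+\eta/\sqrt{2H}\big)$, for a point $(m^*,p^*)$ within $C\lambda/\sqrt T$ of $(\tilde m,\tilde p)$.
- $\tilde Y$ is $H(m-\tilde m)(p-\tilde p)$ plus an affine function of $(m,p)$.

*Step 3: convolution.* Substitute $m=m^*+\xi/\sqrt H$ and $p=p^*+\eta/\sqrt{2H}$ in $\tilde Y$. The factor $H$ cancels in the product term, leaving
$$\tilde Y=y+(\xi+b_1)(\eta+b_2)/\sqrt2$$
for numbers $y,b_1,b_2$ depending on $\omega$. The sign $D$ is also fixed by $\omega$. Lemma 2, the symmetry of $Z$ and the hypothesis on $F$ now give
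$$\int_{\mathbb R^2}F(D\tilde Y)\,\varphi\;dm\,dp\ge0 .$$

The mass of $\varphi$ outside $B_\omega$ is at most $Ce^{-\lambda^4/C}=o(1/T)$. Hence $A\le2\int_{B_\omega}L$ for large $T$. On $B_\omega$, (11) gives
$$|F(DY)L-F(D\tilde Y)A\varphi|\le C\varepsilon_TG(Y)L.$$
Combining these facts, we have, uniformly in $\omega\in\Omega_T$,
$$\int_{B_\omega}F(DY)L\ \ge\ -C\varepsilon_T\int_{B_\omega}G(Y)L\ -\ o(1/T)\int_{B_\omega}L .$$
Integrate over $\omega$, using $B_\omega\subset B$ and (8). The result is at least $-C\varepsilon_T/\sqrt T-o(1/T)$. Together with (9), this proves the lemma. □

To prove Theorem 1, we bound $e^{-sy}$ from below by the sum of two functions. One is covered by Lemma 3. The other is even, so its expectation does not involve $D$ and can be read off from (5).

*Proof of Theorem 1.* Fix $0<c<\kappa(\theta)$. Take a smooth, even, compactly supported function $f_0$ with $0\le f_0(y)\le ce^{-s|y|}$. By (7), we can choose $r$ so that $f_0$ vanishes outside $[-r,r]$ and $\mathbb E[e^{-sZ};|Z|\le r]\ge c$.

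Let $f$ be smooth and compactly supported, with $0\le f(y)\le e^{-sy}$ everywhere and $f(y)=e^{-sy}$ on $[-2r,2r]$. For $|y|\le r$ we have $\mathbb Ef(y+Z)\ge ce^{-sy}$. Hence
$$\mathbb Ef(y+Z)\ge f_0(y)\quad\text{for all }y .$$

Define $f_1$ through its Fourier transform by $\hat f_1(t)=(1+t^2/2)^{1/2}\hat f_0(t)$. Then $f_1$ is a real, even Schwartz function with $\int f_1=\int f_0$. By (7), $\mathbb Ef_1(y+Z)=f_0(y)$. Thus $F=f-f_1$ satisfies the hypothesis of Lemma 3, and
$$\mathbb E_{m,p}\,e^{-sDY}\ \ge\ \mathbb E_{m,p}F(DY)+\mathbb E_{m,p}f_1(Y).$$
By (5), $\sqrt{2\pi T}\,\mathbb E_{m,p}f_1(Y)$ does not depend on $(m,p)$ and converges to $\int f_0$.

Inequality (6) and Lemma 3 now show that the left side of (4) is at least $\frac s2\int f_0$. We may take $\int f_0$ arbitrarily close to $2c/s$. Letting $c\uparrow\kappa(\theta)$ proves (4).

Finally, suppose that $\limsup_T\rho_T<\kappa(\theta)$ on a set of positive measure. Then there are $c<\kappa(\theta)$, $T_0$ and a set $U$ of finite positive measure on which $\rho_T\le c$ for all $T\ge T_0$. This contradicts (4). □

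The reason that no sampling rule escapes is visible in (10). Increasing $H$ sharpens the estimates of $m$ and $p$, but it makes $Y$ more sensitive to the product of their errors by exactly the same factor.

### 4.2 Exact Asymptotics of OCBA+

Assume that $a_1<p$ and $a_2<q$. For $u,v>0$ and $0<z\le1$, let
$$\Psi(u,v,z):=\frac{u+v}2\log\frac{uz^2+v}{u+v}-u\log z .$$
The exponential cost of ending with allocation ratio $x$ will be described by
$$I(x):=\begin{cases}\displaystyle\min_{a_1\le u\le x}\Psi\Big(u,\,1-x,\,\frac{uq}{(1-x)p}\Big),&a_1\le x\le p,\\[3mm] \displaystyle\min_{a_2\le u\le 1-x}\Psi\Big(u,\,x,\,\frac{up}{xq}\Big),&p\le x\le1-a_2.\end{cases}$$
The function $I$ is continuous and $I(p)=0$. To accommodate rounding, we extend it beyond $[a_1,1-a_2]$ by its endpoint values. Define the critical value
$$\theta_c:=\inf\big\{2I(x)/g(x):\ a_1\le x\le1-a_2,\ x\ne p\big\}.$$

**Theorem 2** Let Assumption 1 hold, and suppose that $a_1<p$ and $a_2<q$. Then OCBA+ has the following properties.

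1. For every $\theta>0$,
$$-\lim_{T\to\infty}\frac1T\log\mathrm{PFS}(T)=\min_{a_1\le x\le1-a_2}\Big\{\frac\theta2(1-g(x))+I(x)\Big\}.$$
2. The critical value satisfies
$$\min\Big\{2a_1\Big(1+\frac{a_1q^2}{(1-a_1)p^2}\Big),\ 2a_2\Big(1+\frac{a_2p^2}{(1-a_2)q^2}\Big)\Big\}\le\theta_c\le2. \tag{12}$$
3. If $\theta>\theta_c$, then $\mathrm{PFS}(T)/\mathrm{PFS}^*(T)$ grows exponentially. If $\theta<\theta_c$, then
$$\mathrm{PFS}(T)=(1+o(1))\,\frac{\Phi(-\sqrt{\theta T})}{\sqrt{1-\theta/2}}. \tag{13}$$

By (2), OCBA+ has the same PFS on both members of a mirror pair. Thus (13) says that $\rho_T\to\kappa(\theta)$, which is equality in Theorem 1.

The proof requires estimates on the law of $N_1$. Differentiating $\Psi$ in $z$ gives
$$\Psi(u,v,z)=\int_z^1\frac{uv(1-w^2)}{w(uw^2+v)}\,dw\ \ge\ \frac{uv}{u+v}(1-z)^2, \tag{14}$$
and the ratio of the two sides of the inequality tends to 1 as $z\to1$. Next, let $h(t)=(t-1-\log t)/2$, the Kullback–Leibler divergence of $\mathscr N(0,t)$ from $\mathscr N(0,1)$. Then
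$$\Psi(u,v,z)=u\,h(z^2t)+v\,h(t)\qquad\text{for }t=\frac{u+v}{uz^2+v}. \tag{15}$$

Write $V_{i,k}=S_{i,k}^2/\sigma_i^2$. By Helmert's transformation, $V_{i,k}$ is the average of the first $k-1$ terms of an i.i.d. $\chi^2(1)$ sequence. It is therefore a reverse martingale in $k$. Donsker's theorem also gives
$$\sqrt T\,(V_{i,\lfloor uT\rfloor}-1)\Rightarrow\sqrt2\,W_i(u)/u \tag{16}$$
as processes on compact subintervals of $(0,1]$, where $W_1,W_2$ are independent Brownian motions.

**Lemma 4** For integers $k_0,l\ge2$ and $0<z\le1$,
$$\mathbb P\big(V_{1,k}\le z^2V_{2,l}\text{ for some }k\ge k_0\big)\le e^{-\Psi(k_0-1,\,l-1,\,z)}.$$

*Proof.* Put $u=k_0-1$ and $v=l-1$, and let $0\le 2t<v/z^2$. Doob's inequality for the reverse submartingale $\exp\{t(z^2V_{2,l}-V_{1,k})\}$, $k\ge k_0$, bounds the probability by
$$(1+2t/u)^{-u/2}(1-2tz^2/v)^{-v/2}.$$
Take $2t=uv(1-z^2)/(z^2(u+v))$. □

**Lemma 5** Under the hypotheses of Theorem 2, the final count $N_1$ of OCBA+ satisfies the following.

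(a) $\mathbb P(N_1=n)\le\exp\{-TI(n/T)+o(T)\}$, uniformly in $n$.

(b) $\mathbb P(N_1\le xT)\ge\exp\{-TI(x)-o(T)\}$ for $a_1\le x<p$. The same bound holds for $\mathbb P(N_1\ge xT)$ when $p<x\le1-a_2$.

(c) For each $\varepsilon\in(0,1)$ there are $\gamma>0$ and $C$ such that, for all large $T$,
$$\mathbb P\big(|N_1-pT|\ge y\sqrt T\big)\le Ce^{-(1-\varepsilon)y^2/(pq)},\qquad 0\le y\le\gamma\sqrt T.$$

(d) $(N_1-pT)/\sqrt T\Rightarrow\mathscr N(0,pq/2)$.

*Proof.* Let $n\ge n_1$ and $l:=T-n-1\ge n_2$. If $N_1\le n$, then design 2 was chosen for its $(l+1)$th run at a time when design 1 had between $n_1$ and $n$ runs. This observation and its counterpart for design 1 give
$$\{N_1\le n\}\subset\Big\{\max_{n_1\le k\le n}\frac k{S_{1,k}}\ge\frac l{S_{2,l}}\Big\},\qquad \{N_1>n\}\subset\Big\{\max_{n_2\le k\le l}\frac k{S_{2,k}}\ge\frac n{S_{1,n}}\Big\}. \tag{17}$$
In particular, $N_1\le n$ implies
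$$V_{1,k}\le\Big(\frac{kq}{lp}\Big)^2V_{2,l}\quad\text{for some }k\in[n_1,n]. \tag{18}$$
By symmetry between the designs, it suffices to treat the lower tail in (a)–(c).

(a) For $n\le pT-1$ we have $kq\le lp$ in (18). Apply Lemma 4 to each of the at most $T$ values of $k$. The claim follows because $\Psi$ is homogeneous of degree one in $(u,v)$ and uniformly continuous on compact sets. For $|n-pT|<1$ the claim is trivial, since $I(n/T)\to0$.

(b) Let $u$ attain the minimum defining $I(x)$, and put $k=\lfloor uT\rfloor$. Consider the event
$$E:=\big\{k/S_{1,k}>j/S_{2,j}\ \text{ for all } n_2\le j\le(1-x)T\big\}.$$
On $E$, design 1 cannot receive run $k+1$ until design 2 has more than $(1-x)T$ runs. Hence $N_1\le xT$ on $E$.

Fix $0<z<uq/((1-x)p)$, and take $t$ as in (15) with $v=1-x$. If the two variances are multiplied by $z^2t$ and $t$, respectively, then the probability of $E$ tends to 1 by the strong law.

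The event $E$ involves only $k$ outputs of design 1 and $\lfloor(1-x)T\rfloor$ outputs of design 2. Under the modified law, the log-likelihood ratio of these outputs, divided by $T$, converges in probability to $\Psi(u,1-x,z)$ by (15). Therefore
$$\mathbb P(E)\ge\exp\{-T\Psi(u,1-x,z)-o(T)\}.$$
Let $z\uparrow uq/((1-x)p)$.

(c) We may assume that $y\ge1$ and that $n=pT-y\sqrt T$ is an integer. Split the range of $k$ in (18) into the blocks
$$n-(j+1)\sqrt T<k\le n-j\sqrt T,\qquad j=0,1,\dots$$
In block $j$ we have $kq/(lp)\le z_j$, where
$$1-z_j=\frac{(y+jq)\sqrt T-p}{lp}.$$
Let $k_j$ be the smallest index in a nonempty block. By Lemma 4 and (14), that block contributes at most $e^{-\Lambda_j}$, where
$$\Lambda_j=\frac{(k_j-1)(l-1)}{k_j+l-2}\,(1-z_j)^2 .$$

Since $k_j\ge n_1$ and $qT\le l\le T$, we have $\Lambda_j\ge c_1j^2$ for a constant $c_1>0$ independent of $\gamma$. Choose $C_0$ with $c_1C_0^2/2\ge1/(pq)$. There are two cases.

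- If $j>C_0y$, then $\Lambda_j\ge y^2/(pq)+c_1j^2/2$.
- If $j\le C_0y$, then $k_j/T$ and $l/T$ are within $O(\gamma)+o(1)$ of $p$ and $q$. For small $\gamma$ and large $T$, this gives $\Lambda_j\ge(1-\varepsilon)(y+jq)^2/(pq)$.

Summing over $j$ proves (c).

(d) Fix $y\in\mathbb R$ and take $n=\lfloor pT+y\sqrt T\rfloor$. By (16), the process $(k\sigma_i/S_{i,k}-k)/\sqrt T$, indexed by $k/T$, converges to a continuous limit.

With probability tending to 1, the first maximum in (17) is thus attained within $T^{3/4}$ of $n$. By continuity of the limit, it equals $n/S_{1,n}+o_{\mathbb P}(\sqrt T)$. Likewise, the second maximum equals $l/S_{2,l}+o_{\mathbb P}(\sqrt T)$. The delta method gives
$$\frac{\sigma_1+\sigma_2}{\sqrt T}\Big(\frac n{S_{1,n}}-\frac l{S_{2,l}}\Big)\Rightarrow\mathscr N\Big(\frac y{pq},\frac1{2pq}\Big).$$
The two inclusions in (17) now yield $\mathbb P(N_1\le n)\to\Phi\big(y\sqrt{2/(pq)}\big)$. □

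*Proof of Theorem 2.* *Part 1.* For the upper bound on the PFS, sum (2) over the at most $T$ values of $N_1$ and use Lemma 5(a). For the lower bound, the monotonicity of $g$ gives, for $x<p$,
$$\mathrm{PFS}(T)\ge\mathbb P(N_1\le xT)\,\Phi\big(-\sqrt{\theta T(1-g(x))}\big).$$
Apply Lemma 5(b). The case $x>p$ is symmetric, and the case $x=p$ follows from $\mathrm{PFS}\ge\mathrm{PFS}^*$.

*Part 2.* Let $a_1\le u\le x<p$ and $v=1-x$. Then $u+v\le1$ and $1-uq/(vp)\ge(p-x)/(vp)$. By (14), $I(x)\ge a_1(p-x)^2/(vp^2)$. Hence
$$\frac{2I(x)}{g(x)}\ge2a_1\Big(1+\frac{xq^2}{(1-x)p^2}\Big),$$
and the right side is smallest at $x=a_1$. The case $x>p$ is symmetric, which proves the lower bound in (12).

For the upper bound, take $u=x$ and let $x\uparrow p$. Both $\Psi\big(x,1-x,xq/((1-x)p)\big)$ and $g(x)$ are asymptotic to $(p-x)^2/(pq)$. Thus $\theta_c\le2$.

*Part 3.* If $\theta>\theta_c$, the rate in Part 1 is strictly below $\theta/2$.

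Now let $\theta<\theta_c$, so that $\theta<2$. Choose $\varepsilon>0$ with $\theta(1+\varepsilon)/2<1-\varepsilon$. Choose $\gamma$ so small that Lemma 5(c) applies and
$$g(x)\le(1+\varepsilon)(x-p)^2/(pq)\quad\text{for }|x-p|\le\gamma.$$
For $x\in[a_1,1-a_2]$ with $|x-p|\ge\gamma$, the quantity $I(x)-\theta g(x)/2\ge(\theta_c-\theta)g(x)/2$ is bounded away from zero. By Lemma 5(a), the event $|N_1/T-p|>\gamma$ therefore contributes $o(1)$ to (3).

On the complementary event, Lemma 5(c) shows that the integrand in (3) has a bounded moment of some order greater than 1. It is thus uniformly integrable. By Lemma 5(d), $Tg(N_1/T)\Rightarrow\xi^2/2$. Consequently, (3) converges to $\mathbb Ee^{\theta\xi^2/4}=(1-\theta/2)^{-1/2}$. □

**Corollary 3** Let Assumption 1 hold.

1. If $\alpha_0/2<p<1-\alpha_0/2$ and $\theta\le\alpha_0$, then OCBA+ with the standard initialization satisfies (13). Moreover, $\mathrm{PFS}(T+1)<\mathrm{PFS}^*(T)$ for all large $T$.
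2. Every instance with $\theta<2$ has an open neighborhood on which OCBA+, with suitable fixed $a_1,a_2$, satisfies (13). Hence the constant in Theorem 1 cannot be increased for any $\theta<2$.

*Proof.* With the standard initialization, the left side of (12) exceeds $\alpha_0$, so (13) holds. It follows that
$$\mathrm{PFS}(T+1)/\mathrm{PFS}^*(T)\to e^{-\theta/2}(1-\theta/2)^{-1/2}.$$
This limit is less than 1 because $e^{-\theta}<1-\theta/2$ on $(0,1]$.

For the second claim, the left side of (12) tends to 2 as $a_1\uparrow p$ and $a_2\uparrow q$. Fix $a_1<p$ and $a_2<q$ for which it exceeds $\theta$. These strict inequalities persist in a neighborhood of the instance. □

The second claim requires rough prior knowledge of $p$, and its purpose is to show that Theorem 1 is sharp. Neither claim conflicts with Li and Wan 2026, because OCBA+ does not converge to the optimal ratios when $p$ lies outside $[a_1,1-a_2]$.

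### 4.3 The Cost of Randomization in OCBAR

OCBAR draws each run without regard to the counts already accumulated. It therefore corrects neither the imbalance left by initialization nor its own sampling noise.

**Theorem 4** Let Assumption 1 hold, and consider OCBAR with $\alpha_0\in(0,1)$.

1. If $\sigma_1\ne\sigma_2$, then with $x_R:=\alpha_0/2+(1-\alpha_0)p$,
$$\limsup_{T\to\infty}-\frac1T\log\mathrm{PFS}(T)\le\frac\theta2\,(1-g(x_R))<\frac\theta2 .$$
2. If $\sigma_1=\sigma_2$, then with $v_0:=2(1-\alpha_0)+\alpha_0\log\alpha_0$,
$$\liminf_{T\to\infty}\mathrm{PFS}(T)/\mathrm{PFS}^*(T)\ge\kappa(2v_0\theta).$$
This exceeds $\kappa(\theta)$ when $\alpha_0\le1/2$ and $\theta<2$.

*Proof.* Let $N_1(t)$ be the count of design 1 after $t$ runs in total, and let $\hat\alpha_t$ be the value of $S_1/(S_1+S_2)$ at that time. With independent uniform variables $U_t$, we can write
$$N_1(t)=n_1+\sum_{r=2n_1}^{t-1}\hat\alpha_r+\sum_{r=2n_1}^{t-1}\big(\mathbf 1\{U_r\le\hat\alpha_r\}-\hat\alpha_r\big). \tag{19}$$
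By (16), $\max_t|\hat\alpha_t-p|=O_{\mathbb P}(T^{-1/2})$. The second sum is a martingale with bounded increments. Hence, uniformly in $t$,
$$N_1(t)=n_1+p(t-2n_1)+O_{\mathbb P}(\sqrt T).$$
In particular, $N_1/T\to x_R$ in probability. Since $x_R\ne p$ when $p\ne1/2$, Part 1 follows from (2).

Now let $p=1/2$. Both counts equal $t/2+O_{\mathbb P}(\sqrt T)$, so (16) and the delta method give
$$\sqrt T\,(\hat\alpha_{\lfloor\tau T\rfloor}-1/2)\Rightarrow\frac{\sqrt2\,W(\tau)}{4\tau},\qquad\alpha_0\le\tau\le1,$$
where $W(\tau)=W_1(\tau/2)-W_2(\tau/2)$ is a standard Brownian motion. At $t=T$, the first sum in (19), centered at $(T-2n_1)/2$ and divided by $\sqrt T$, therefore has a centered normal limit with variance
$$\frac18\operatorname{Var}\int_{\alpha_0}^1\frac{W(\tau)}\tau\,d\tau=\frac{1-\alpha_0+\alpha_0\log\alpha_0}4 .$$

The second sum differs from $\sum_r(\mathbf 1\{U_r\le1/2\}-1/2)$ by a martingale with variance at most $\sum_r\mathbb E|\hat\alpha_r-1/2|=o(T)$. It thus contributes an independent normal limit with variance $(1-\alpha_0)/4$.

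Therefore $Tg(N_1/T)=4T(N_1/T-1/2)^2\Rightarrow v_0\xi^2$, and Fatou's lemma applied to (3) gives the bound. Finally, $v_0$ decreases in $\alpha_0$ and equals $1-\frac12\log2>\frac12$ at $\alpha_0=\frac12$. □

## 5 NUMERICAL ILLUSTRATION

Wu and Zhou 2018a use $\alpha_0=0.2$ in their experiments. For this value, Corollary 3 covers all two-design instances with
$$1/9<\sigma_1/\sigma_2<9\qquad\text{and}\qquad\delta\le0.447\,(\sigma_1+\sigma_2).$$
For two designs, their Theorem 4 guarantees the LD rate $\alpha_0\delta^2/(16\max_i\sigma_i^2)$. Table 1 compares this guarantee with our results, using the two best designs from each of their test problems. The entries are evaluations of the formulas above, not simulation estimates.

Table 1: Two-design subproblems with $\alpha_0=0.2$.

| Problem | $\delta$ | Standard deviations | $\theta$ | OCBA+ rate ÷ guaranteed rate | $\kappa(\theta)$ | $g(x_R)$ |
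|---|---|---|---|---|---|---|
| Ten designs A, B | 3.2 | 20, 5 | 0.0164 | 25.6 | 1.0041 | 0.018 |
| Equal variances | 1 | 10, 10 | 0.0025 | 10.0 | 1.0006 | 0 |
| Increasing variances | 1 | 15, 14 | 0.0012 | 10.7 | 1.0003 | 0.00005 |
| Slippage A, B | 1 | 10, 2 | 0.0069 | 27.8 | 1.0017 | 0.024 |

We draw three conclusions for these subproblems.

1. The true LD rate of OCBA+ is 10 to 28 times the rate previously guaranteed.
2. The limiting PFS of OCBA+ is within half a percent of the oracle's. In the averaged sense of Theorem 1, no algorithm can remove any part of this excess.
3. OCBAR is asymptotically worse than OCBA+ in every row. It loses at least the fraction $g(x_R)$ of the LD rate, and at least a constant factor when the variances are equal.

Our results are asymptotic, and they do not determine the limiting ratio for OCBA+ at $\theta=\theta_c$. They are also confined to two designs. With more designs the OCBA ratios depend on the sample means, so the argument of Lemma 1 no longer applies, and in general even the static oracle's LD rate cannot be attained on all instances (Goldberger 2026).

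## REFERENCES

Adusumilli, K. 2022. "Neyman Allocation Is Minimax Optimal for Best Arm Identification with Two Arms". *arXiv preprint arXiv:2204.05527*.

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation Budget Allocation for Further Enhancing the Efficiency of Ordinal Optimization". *Discrete Event Dynamic Systems* 10(3):251–270.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585. Piscataway, New Jersey: IEEE.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". *arXiv preprint arXiv:2607.11635*.

Hájek, J. 1970. "A Characterization of Limiting Distributions of Regular Estimates". *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 14:323–330.

Kato, M. 2023. "Locally Optimal Fixed-Budget Best Arm Identification in Two-Armed Gaussian Bandits with Unknown Variances". *arXiv preprint arXiv:2312.12741*.

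Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

Le Cam, L. 1953. "On Some Asymptotic Properties of Maximum Likelihood Estimates and Related Bayes' Estimates". *University of California Publications in Statistics* 1:277–330.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". *arXiv preprint arXiv:2611.41669*.

Robbins, H., G. Simons, and N. Starr. 1967. "A Sequential Analogue of the Behrens–Fisher Problem". *Annals of Mathematical Statistics* 38(5):1384–1391.

Woodroofe, M. 1985. "Asymptotic Local Minimaxity in Sequential Point Estimation". *Annals of Statistics* 13(2):676–688.

Wu, D., and E. Zhou. 2018a. "Provably Improving the Optimal Computing Budget Allocation Algorithm". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. Piscataway, New Jersey: IEEE.

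Wu, D., and E. Zhou. 2018b. "Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms". *arXiv preprint arXiv:1811.12183*.
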